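\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\title{A sum-of-squares proof of local stability\\
for a service system with on-demand agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Stolyar studied a service system in which agents are invited by a
feedback rule with gains $\gamma,\epsilon>0$. Agents accept invitations at rate
$\beta>0$, serve at rate $\mu>0$, and stay after a service with probability
$\alpha\in(0,1)$. Away from a reflecting boundary, the fluid limits follow a
switched linear system. The two main theorems of Nguyen and Stolyar give
conditions under which this system has a common quadratic Lyapunov function and
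is exponentially stable.

We prove both theorems by writing down such a function. It is a sum of three
squares, and its derivative is minus a sum of squares. The argument uses no
eigenvalues and no existence criterion for Lyapunov functions. It needs only
$\epsilon\le\frac34\beta\gamma^2$, which each of the original conditions
implies. The constant $\frac34$ is the largest for which a common quadratic
Lyapunov function exists for all $\alpha$ and $\mu$. As in the original theorems,
the reflecting boundary is not treated.
\end{abstract}

\section{Introduction}\label{intro}

Consider a service system that calls in its servers, or \emph{agents}, as demand
requires. An invited agent shows up after a random delay, and may or may not stay
on after serving a customer. The operator would like neither customers nor agents
to wait, and to this end adjusts the number of outstanding invitations in response
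to the queues. The feedback rule considered here comes from work on call
centers~\cite{SRKMR}.

Pang and Stolyar~\cite{PS} analyzed the rule when every agent leaves after one
service. In that case the fluid dynamics away from the boundary is linear and
two-dimensional, and for $\epsilon<\beta\gamma^2/4$ they obtained a Lyapunov
function from a basis of eigenvectors. Nguyen and Stolyar~\cite{NS16} allowed
agents to stay. The dynamics then has three variables and switches between two
matrices $A^+$ and $A^-$. The main results of~\cite{NS16}, Theorems~2 and~3 there,
give two parameter regions in which these matrices have a common quadratic
Lyapunov function (CQLF).

The proofs in~\cite{NS16} are indirect. They rest on the theorem that two Hurwitz
matrices with a rank-one difference have a CQLF exactly when their product has no
negative real eigenvalue~\cite{SN,SMOC,KN}, a relative of the circle criterion.
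Both matrices are first checked by the Routh--Hurwitz test. Negative eigenvalues
of $A^+A^-$ are then excluded with the help of computer algebra, through the
discriminant of a cubic in one region and the determinant of a matrix pencil in
the other. The closest later work we know is the sequel~\cite{NS17}, which adds
abandonment and obtains further conditions. It relies on the same rank-one theorem.

We give a direct proof. After a linear change of variables, a diagonal quadratic
form is a CQLF, and this is verified by differentiating it once
(identity~\eqref{key} below). One calculation serves for both matrices and both
parameter regions, and it works whenever $\alpha\in(0,1)$ and
$\epsilon\le\frac34\beta\gamma^2$. The general idea is classical: view the system
as a feedback loop and add up quadratic ``energies'' of its
parts~\cite{Willems}. Our contribution is the choice of variables and the
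resulting identity.

\subsection{Organization of the paper}

Section~\ref{background} recalls the definitions, and Section~\ref{model} the
model. The results are stated in Section~\ref{results}.
Section~\ref{proof} contains the whole proof of the theorems of Nguyen and Stolyar.
Section~\ref{sharp}, which is not needed for that proof, explains why the constant
$\frac34$ cannot be raised. An example and closing comments are in
Sections~\ref{examples} and~\ref{conclusion}.

\subsection{Basic notations and conventions}

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and a prime denotes a time
derivative. The letter $\sigma$ stands for $+1$ or $-1$, and $A^\sigma$ for $A^+$
or $A^-$ accordingly. Unless stated otherwise,
$\beta,\mu,\gamma,\epsilon>0$ and $0<\alpha<1$.

\section{Some background facts}\label{background}

Let $A^+$ and $A^-$ be real square matrices of the same size. A solution of the
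associated \emph{switched system} is a locally absolutely continuous function
$u(t)$, $t\ge0$, with $u'(t)\in\{A^+u(t),A^-u(t)\}$ for almost every $t$. The
system is \emph{exponentially stable} if there are $C,c>0$ such that every
solution satisfies $\|u(t)\|\le Ce^{-ct}\|u(0)\|$ for all $t\ge0$. A \emph{CQLF}
is a positive definite quadratic form $V$ whose derivative along $u'=A^\sigma u$
is a negative definite quadratic form for both values of $\sigma$.

A CQLF gives exponential stability for the following standard reason. Any two
positive definite forms are within constant factors of each other. So for some
$c>0$ we have $V'\le-2cV$ almost everywhere along every solution. Hence
$V(u(t))\le e^{-2ct}V(u(0))$, and $V(u)$ is within constant factors of $\|u\|^2$.

\section{Model and algorithm}\label{model}

We recall the setting of~\cite{NS16}. Customers come in a Poisson stream of rate
$\Lambda$. Each of the $X$ pending invitations is accepted at rate $\beta$. A
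waiting agent and a waiting customer are paired at once, and their service ends at
rate $\mu$. The customer then departs, and the agent becomes available again with
probability $\alpha$. Let $Y$ be the number of waiting agents minus the number of
waiting customers, and let $W$ count all customers and agents present. Thus
$(W-|Y|)/2$ services are in progress. The algorithm moves $X$ by $-\gamma$ times
each change in $Y$, and also at mean rate $-\epsilon Y$, subject to $X\ge0$.

Center $(X,Y,W)$ at $(\Lambda(1-\alpha)/\beta,\,0,\,2\Lambda/\mu)$ and pass to the
fluid scale as $\Lambda\to\infty$. By \cite[Theorem~1]{NS16}, away from the
boundary that corresponds to $X=0$, the limits $u=(x,y,w)^T$ obey
\begin{equation}\label{system}
\begin{cases}
x'=-\gamma y'-\epsilon y,\\
y'=\beta x+\frac12\alpha\mu\,(w-|y|),\\
w'=\beta x+\frac12(\alpha-2)\mu\,(w-|y|).
\end{cases}
\end{equation}
This limit theorem only explains where~\eqref{system} comes from. The stability
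theorems are statements about~\eqref{system} itself, considered on all of
$\mathbb R^3$. The fluid limits are called \emph{locally stable} if all solutions
of~\eqref{system} tend to the origin.

Replacing $|y|$ by $\sigma y$ turns~\eqref{system} into a linear system, which we
write as $u'=A^\sigma u$. Every solution of~\eqref{system} solves the switched
system of $A^+$ and $A^-$. By a CQLF of~\eqref{system} we mean a CQLF of this pair.

\section{Main results}\label{results}

Put $\kappa=\epsilon/(\beta\gamma^2)$, and define three linear functions of the
state:
\begin{equation}\label{coords}
m=\frac{\alpha}{2}\,(w-y),\qquad s=y+m,\qquad r=s-\frac{x+\gamma y}{\kappa\gamma}.
\end{equation}
On the centered fluid scale, $(w-y)/2$ is the number of customers present, so $m$
is the expected number of agents that these customers will hand back. Thus $s$ is
the surplus of agents once the future returns are counted.

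\begin{thm}\label{main}
Let $\beta,\mu,\gamma>0$, $\alpha\in(0,1)$ and
$0<\epsilon\le\frac34\beta\gamma^2$. Then
\[
V=\frac{r^2+s^2}{2\beta\gamma}+\frac{m^2}{2\alpha\mu}
\]
is a CQLF of~\eqref{system}. Consequently~\eqref{system} is exponentially stable,
and so is the switched system of $A^+$ and $A^-$ under arbitrary switching.
\end{thm}

The main results of Nguyen and Stolyar are special cases.

\begin{cor}[{\cite[Theorems 2 and 3]{NS16}}]\label{NS}
Let $\beta,\mu>0$ and $\alpha\in(0,1)$. Each of the conditions
\begin{gather}
\frac{\beta\gamma^2}{4}<\epsilon<\frac{\beta\gamma^2}{2},\qquad
\epsilon>\frac{\beta\gamma^2}{2}
 -\left(\frac{\alpha\gamma\mu}{2}-\frac{(1-\alpha)\mu^2}{2\beta}\right),\qquad
\gamma>\frac{(1-\alpha)\mu}{\alpha\beta};\label{condA}\\
\epsilon<\frac{\beta\gamma^2}{2}-\frac{\alpha\gamma\mu}{2},\qquad
\gamma>\frac{\alpha\mu}{\beta}\label{condB}
\end{gather}
is met by some $\gamma,\epsilon>0$. Whenever $\gamma,\epsilon>0$
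satisfy~\eqref{condA} or~\eqref{condB}, the system~\eqref{system} has a CQLF and
is exponentially stable.
\end{cor}

The constant in Theorem~\ref{main} is optimal in the following sense.

\begin{prop}\label{optimal}
If $\beta,\gamma>0$ and $\epsilon>\frac34\beta\gamma^2$, then there are $\mu>0$
and $\alpha\in(0,1)$ for which~\eqref{system} has no CQLF.
\end{prop}

For comparison, in the absence of abandonment the two sufficient conditions of
\cite[Theorem~2]{NS17} read
\begin{equation}\label{sequel}
\text{(i) }\ \beta\gamma>\alpha\mu\ \text{ and }\
\epsilon<\frac{\beta\gamma^2}{2-\alpha};\qquad
\text{(ii) }\ \beta\gamma>\frac{\alpha+\sqrt{\alpha^2+4\alpha}}{2}\,\mu .
\end{equation}
Both require $\beta\gamma>\alpha\mu$, whereas Theorem~\ref{main} does not restrict
$\mu$. On the other hand, (ii) does not restrict $\epsilon$. So neither result
contains the other.

\section{Proof of Theorem~\ref{main} and Corollary~\ref{NS}}\label{proof}

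\begin{proof}[Proof of Theorem~\ref{main}]
If $r=s=m=0$, then~\eqref{coords} gives $y=0$, and then $w=x=0$. So $V$ is positive
definite.

Fix $\sigma=\pm1$ and let $u'=A^\sigma u$. Subtracting the second equation
of~\eqref{system} from the third gives $m'=-\frac12\alpha\mu(w-\sigma y)$, and
therefore $s'=y'+m'=\beta x$. The first equation says that
$(x+\gamma y)'=-\epsilon y$, so $r'=\beta x+\beta\gamma y$. In terms
of~\eqref{coords}, these three relations are
\begin{equation}\label{new}
r'=\beta\gamma\kappa\,(s-r),\qquad
s'=r'-\beta\gamma y,\qquad
m'=-\mu\Bigl(m+\frac{1-\sigma}{2}\,\alpha y\Bigr).
\end{equation}
Hence
\[
V'=\frac{(r+s)\,r'}{\beta\gamma}-sy+\frac{mm'}{\alpha\mu}
  =\kappa(s^2-r^2)-sy-\frac{1-\sigma}{2}\,my-\frac{m^2}{\alpha}.
\]
Because $s=y+m$ and $\sigma^2=1$,
\[
sy+\frac{1-\sigma}{2}\,my+m^2
 \;=\;y^2+\frac{3-\sigma}{2}\,my+m^2
 \;=\;\frac34\,s^2+\frac14\,(\sigma y-m)^2 .
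\]
Substituting, we obtain
\begin{equation}\label{key}
V'=-\kappa r^2-\Bigl(\frac34-\kappa\Bigr)s^2
   -\Bigl(\frac1\alpha-1\Bigr)m^2-\frac14\,(\sigma y-m)^2 .
\end{equation}
Since $0<\kappa\le\frac34$ and $0<\alpha<1$, no term on the right is positive. The
sum is zero only if $r=m=y=0$, and then $s=0$ and $u=0$. Thus $V$ is a CQLF, and
exponential stability follows as in Section~\ref{background}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{NS}]
Each of~\eqref{condA} and~\eqref{condB} implies $\epsilon<\beta\gamma^2/2$, so
Theorem~\ref{main} applies. To meet~\eqref{condA}, take
$\gamma>(1-\alpha)\mu/(\alpha\beta)$. The expression in large parentheses is then
positive, and any $\epsilon$ slightly below $\beta\gamma^2/2$ will do. To
meet~\eqref{condB}, take $\gamma>\alpha\mu/\beta$ and $\epsilon>0$ small enough.
\end{proof}

\section{Proof of Proposition~\ref{optimal}}\label{sharp}

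The existence of a CQLF is unaffected by a linear change of variables or of the
time unit. Use the variables $(r,s,m)$, speed the clock up by the factor
$\beta\gamma$, and put $\nu=\mu/(\beta\gamma)$. By~\eqref{new} and $y=s-m$, the two
matrices become
\[
B^+=\begin{pmatrix}-\kappa&\kappa&0\\-\kappa&\kappa-1&1\\0&0&-\nu\end{pmatrix},
\qquad
B^-=\begin{pmatrix}-\kappa&\kappa&0\\-\kappa&\kappa-1&1\\
0&-\alpha\nu&-(1-\alpha)\nu\end{pmatrix}.
\]
At the limiting value $\alpha=1$,
\[
B^+B^-=\begin{pmatrix}0&-\kappa&\kappa\\ \kappa&1-2\kappa-\nu&\kappa-1\\
0&\nu^2&0\end{pmatrix},\qquad
\det\Bigl(I+\frac2\nu B^+B^-\Bigr)
=3-4\kappa+\frac{2-4\kappa+8\kappa^2}{\nu}+\frac{4\kappa^2}{\nu^2}.
\]
As $\kappa>\frac34$, we can fix $\nu$ so large that this determinant is negative.
By continuity it remains negative for some $\alpha\in(0,1)$, which we also fix.
Since $\det I=1$, there are $\tau\in(0,2/\nu)$ and a real vector $\xi\ne0$ with
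$\tau B^+B^-\xi=-\xi$.

We finish with the easy direction of the criterion in~\cite{SN,SMOC}. Suppose that
a symmetric matrix $P$ defines a CQLF, and let $\eta=B^-\xi$. Then
$\tau B^+\eta=-\xi$, and
\[
0>\xi^TPB^-\xi+\tau\,\eta^TPB^+\eta=\xi^TP\eta-\eta^TP\xi=0,
\]
a contradiction. \qed

\section{A numerical example}\label{examples}

\begin{exmp}
Take $\alpha=\frac12$, $\beta=1$, $\mu=\gamma=2$ and $\epsilon=3$. These are the
parameters of \cite[Example~4]{NS16}, where stability was observed numerically.
They satisfy none of~\eqref{condA}, \eqref{condB} and~\eqref{sequel}. However,
$\kappa=\frac34$, so Theorem~\ref{main} proves that~\eqref{system} is exponentially
stable. Explicitly, with $m=\frac14(w-y)$, $s=\frac14(w+3y)$ and
$r=s-\frac23(x+2y)$, along~\eqref{system} we have
\[
V=\frac{r^2+s^2}{4}+\frac{m^2}{2},\qquad
V'=-\frac34\,r^2-m^2-\frac14\,(|y|-m)^2 .
\]
\end{exmp}

\section{Conclusions}\label{conclusion}

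Both local stability theorems of~\cite{NS16} follow from the single
identity~\eqref{key}. The identity also gives a tuning rule,
$\epsilon\le\frac34\beta\gamma^2$, that ensures local stability for every
$\mu>0$ and $\alpha\in(0,1)$, so these two parameters need not be estimated.
Proposition~\ref{optimal} marks the limit of common quadratic Lyapunov functions
for such a rule. It does not say that~\eqref{system} is unstable for larger
$\epsilon$. We have not addressed the conjecture of~\cite{NS16} that local
stability implies stability of the fluid limits with the reflecting boundary
included.

\end{document}
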